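\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\h}{\mathbb{H}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ket}[1]{\vert#1\rangle}
\newcommand{\proj}[1]{\vert#1\rangle\langle#1\vert}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of the algorithmic formula for quantum capacity in finite dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quantum capacity of a channel is the rate of its maximal coherent information. According to a theorem of Khabbazi Oskouei and Mancini, for a semi-computable channel this rate does not change when von Neumann entropy is replaced by G\'acs complexity and the inputs are required to be semi-computable. We give a short proof, valid for every channel between finite dimensional systems, semi-computable or not. Inputs are purified canonically, or by any other computable rule. One application of the monotonicity of relative entropy shows that the algorithmic coherent information never exceeds the standard one, and repetitions of a fixed input block give the matching rate. By a separate greedy argument, we show that the rate is also the same when the complexity of the environment is used in place of a purification.
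\end{abstract}

\textit{Keywords:} G\'acs complexity, coherent information, quantum capacity, universal semi-density matrix

\section{Introduction}

The number of qubits that a noisy channel $\Phi$ can carry per use is its quantum capacity $Q_c(\Phi)$. It is obtained by maximizing a difference of two von Neumann entropies, the coherent information, over the inputs to $n$ uses of the channel, dividing by $n$, and letting $n$ grow \cite{devetak,wilde}. Only countably many inputs can be described to a computer. One may therefore ask for a version of this formula in which both the states and the entropies are algorithmic.

The language for this comes from Zvonkin and Levin \cite{ZL}, whose universal semi-measure dominates all semi-measures that can be algorithmically approximated from below. G\'acs \cite{Gacs} introduced its quantum counterpart, the universal semi-density matrix $\hat\mu$. He showed that the complexity $-\Tr(\rho\log\hat\mu)$ of a computable state is its entropy, up to a constant depending on the program for the state. Benatti, Khabbazi Oskouei and Shafiei Deh Abad carried the construction over to separable Hilbert spaces \cite{FSA} and compared complexity and entropy rates for spin chains \cite{FSA2}.

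Khabbazi Oskouei and Mancini \cite{OM} used G\'acs complexity to define an algorithmic coherent information $IG_c$ and its rate $QG_c$. Their main result \cite[Theorem 3.2]{OM} is that $QG_c(\Phi)=Q_c(\Phi)$ for semi-computable channels in finite dimension. For $QG_c\le Q_c$ they compare complexity with entropy along a computable sequence of inputs. For the opposite inequality they first prove an approximate monotonicity, under $\Phi^{\otimes n}$, of the relative entropy to the universal matrices. Both steps rely on the semi-computability of $\Phi$. The first also leaves a point open, because nearly optimal inputs need not form a computable sequence. We know of no later proof.

Here we use the same two tools with their roles exchanged, which removes most of the work. Monotonicity, applied to a partial trace and not to the channel, gives $IG_c\le I_c$ for every input, with no error term. G\'acs' comparison is then needed only for the lower bound, where we are free to choose the inputs and can take product states. The approximate monotonicity theorem is no longer needed, and nothing has to be computed from $\Phi$. Thus the equality holds for all finite dimensional channels. The purification in the definition of $IG_c$ is left unspecified in \cite{OM}. We take the canonical one, show that every computable rule gives the same rate, and show that a completely arbitrary choice cannot be allowed.

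In their calculations the authors of \cite{OM} also use a second expression for $IG_c$, based on the complementary channel and linear in the input. The two expressions can differ by an amount of order $n$. To cover both readings of the theorem we prove it for this one as well, again for all finite dimensional channels. This requires turning an entropy inequality into a complexity inequality, as Hammer, Romashchenko, Shen and Vereshchagin \cite{HRSV} did in the classical setting by other means.

Section \ref{sec:pre} fixes the notation and collects the standard facts we use. Section \ref{sec:aqi} contains the proof of the theorem. Section \ref{sec:aqc}, on which that proof does not depend, treats the linear expression. Section \ref{sec:conclu} concludes.

\section{Preliminaries}\label{sec:pre}

The systems $A,B,E$ are finite dimensional and have fixed orthonormal bases, and $R$ is a copy of $A$. Logarithms are in base $2$, and estimates in $n$ are meant for $n\ge2$. A state is a density matrix. For positive matrices $a,b$, not necessarily normalized, put
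\[
S(a):=-\Tr(a\log a),\qquad S(a,b):=\Tr\big(a(\log a-\log b)\big),
\]
where the support of $a$ lies in that of $b$. We use the operator monotonicity of the logarithm \cite{bhatia}, Klein's inequality \cite{wilde}
\begin{equation}\label{klein}
S(a,b)\ge(\Tr a-\Tr b)\log e,
\end{equation}
and the monotonicity of relative entropy under partial trace \cite{lindblad},
\begin{equation}\label{mono}
S(\Tr_R a,\Tr_R b)\le S(a,b).
\end{equation}
Both inequalities follow from their versions for states by rescaling.

Let $\Phi:\B(\h_A)\to\B(\h_B)$ be a channel, that is, a completely positive trace preserving map. For a state $\rho$ on $\h_A^{\otimes n}$, the canonical purification and the joint state of reference and output are
\[
\ket{\psi_\rho}:=\sum_i\ket{i}\otimes\sqrt\rho\,\ket{i},\qquad
\omega_\rho:=({\rm id}_R\otimes\Phi)^{\otimes n}(\proj{\psi_\rho}).
\]
Then $\Tr_R\omega_\rho=\Phi^{\otimes n}(\rho)$, where $\Tr_R$ removes all copies of $R$, and $\omega_{\rho\otimes\rho'}=\omega_\rho\otimes\omega_{\rho'}$. The coherent information and its maximum are
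\[
I_c(\rho,\Phi^{\otimes n}):=S(\Phi^{\otimes n}(\rho))-S(\omega_\rho),\qquad
C_n:=\max_\rho I_c(\rho,\Phi^{\otimes n}).
\]
The sequence $C_n$ is superadditive, and the quantum capacity is \cite{devetak}
\begin{equation}\label{Q}
Q_c(\Phi)=\lim_{n\to\infty}C_n/n=\sup_nC_n/n .
\end{equation}

\bigskip

We now recall the algorithmic setting of \cite{FSA,OM}. A matrix is \emph{elementary} if its entries are algebraic numbers. A \emph{semi-density matrix} is a positive operator of trace at most $1$. Let $\h$ be a separable Hilbert space with a fixed basis, let $\h_t$ be the span of the first $2^t$ basis vectors, and let $P_t$ project onto $\h_t$. A semi-density matrix on $\h$ is \emph{semi-computable} if it is the trace norm limit of a computable sequence of elementary semi-density matrices $T_t$ on $\h_t$ with $P_tT_{t+1}P_t\ge T_t$. Finite dimensional spaces are identified with spans of initial basis vectors of $\h$. Their elementary states are semi-computable, and are dense among all their states.

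As in \cite{FSA,OM}, fix a \emph{universal} $\hat\mu$: a semi-computable semi-density matrix that dominates a positive multiple of every other one. Its compressions to $\h_{RB}^{\otimes n}$ and $\h_{RE}^{\otimes n}$ are denoted by $\hat\mu^n_{RB}$ and $\hat\mu^n_{RE}$, and
\begin{equation}\label{marg}
\hat\mu^n_B:=\Tr_R\hat\mu^n_{RB},\qquad \hat\mu^n_E:=\Tr_R\hat\mu^n_{RE}.
\end{equation}

Universality is used in the following customary form. Let $X$ be $RB$, $B$ or $E$. Suppose that an algorithm, given positive integers $n,j$, lists a finite or infinite increasing sequence of elementary semi-density matrices on $\h_X^{\otimes n}$, with last term or limit $\sigma_{n,j}$. The algorithm need not halt. Then there is a constant $c$ such that
\begin{equation}\label{univ}
\sigma_{n,j}\le c\,n^2j^2\,\hat\mu^n_X\qquad\text{for all }n,j.
\end{equation}
Indeed, for $X=RB$, running the algorithm on all inputs in parallel shows that $\sum_{n,j}(2nj)^{-2}\sigma_{n,j}$ is a semi-computable semi-density matrix. Dominate it by a multiple of $\hat\mu$, keep one term, and compress. For $X=B,E$, do the same with $\proj{0}_R^{\otimes n}\otimes\sigma_{n,j}$ and trace out $R$.

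In particular, a computable sequence of elementary states $\theta_n$ on $\h_X^{\otimes n}$ satisfies $\theta_n\le cn^2\hat\mu_X^n$. This is the only case needed in Section \ref{sec:aqi}. Taking $\theta_n$ maximally mixed shows that $\hat\mu^n_X$ is invertible and
\begin{equation}\label{norm}
\|\log\hat\mu^n_X\|\le n\log\dim\h_X+O(\log n).
\end{equation}

\begin{defn}
The G\'acs complexity of a state $\tau$ on $\h_X^{\otimes n}$ is
\[
G(\tau):=-\Tr(\tau\log\hat\mu_X^n).
\]
\end{defn}

It is linear in $\tau$, and by \eqref{klein}
\begin{equation}\label{GS}
G(\tau)-S(\tau)=S(\tau,\hat\mu^n_X)\ge0 .
\end{equation}
If $0\le\sigma\le\kappa\hat\mu^n_X$ and the support of $\tau$ lies in that of $\sigma$, then operator monotonicity gives
\begin{equation}\label{code}
G(\tau)\le-\Tr(\tau\log\sigma)+\log\kappa .
\end{equation}
(For singular $\sigma$, add $\varepsilon I$ to both matrices and let $\varepsilon\to0$.)

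\section{Algorithmic Quantum Information}\label{sec:aqi}

\begin{defn}[\cite{OM}]\label{def:IG}
The algorithmic coherent information and its rate are
\[
IG_c(\rho,\Phi^{\otimes n}):=G(\Phi^{\otimes n}(\rho))-G(\omega_\rho),\qquad
QG_c(\Phi):=\lim_{n\to\infty}\frac1n\sup_\rho IG_c(\rho,\Phi^{\otimes n}),
\]
where $\rho$ ranges over all semi-computable states on $\h_A^{\otimes n}$.
\end{defn}

We write a supremum because this set of states is not closed. The existence of the limit is part of Theorem \ref{th:main}.

\begin{thm}\label{th:upper}
For every channel $\Phi$ between finite dimensional systems and every state $\rho$ on $\h_A^{\otimes n}$,
\[
IG_c(\rho,\Phi^{\otimes n})\le I_c(\rho,\Phi^{\otimes n}).
\]
\end{thm}

\begin{proof}
By \eqref{GS}, \eqref{marg} and \eqref{mono},
\[
I_c(\rho,\Phi^{\otimes n})-IG_c(\rho,\Phi^{\otimes n})
=S(\omega_\rho,\hat\mu^n_{RB})-S(\Tr_R\omega_\rho,\Tr_R\hat\mu^n_{RB})\ge0 .\qedhere
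\]
\end{proof}

\begin{thm}\label{th:main}
For every channel $\Phi$ between finite dimensional systems,
\[
QG_c(\Phi)=Q_c(\Phi).
\]
\end{thm}

\begin{proof}
By Theorem \ref{th:upper}, the upper limit in Definition \ref{def:IG} is at most $Q_c(\Phi)$.

For the lower limit, fix $\ell\ge1$, an elementary state $\rho$ on $\h_A^{\otimes\ell}$, and an invertible elementary state $\theta$ on $\h_{RB}^{\otimes\ell}$. Write $n=k\ell+r$ with $0\le r<\ell$, let $d=\dim\h_{RB}$, and put
\[
\rho_n:=\rho^{\otimes k}\otimes\proj{0}^{\otimes r},\qquad
\theta_n:=\theta^{\otimes k}\otimes(I/d)^{\otimes r}.
\]
Each $\rho_n$ is elementary, hence an admissible input. The sequence $\theta_n$ is computable, so $\theta_n\le cn^2\hat\mu^n_{RB}$. Now \eqref{GS} and \eqref{code} give
\begin{align*}
G(\Phi^{\otimes n}(\rho_n))&\ge k\,S(\Phi^{\otimes\ell}(\rho)),\\
G(\omega_{\rho_n})&\le-k\Tr(\omega_\rho\log\theta)+r\log d+\log(cn^2).
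\end{align*}
Subtracting and dividing by $n$, we get
\[
\liminf_{n\to\infty}\frac1nIG_c(\rho_n,\Phi^{\otimes n})
\ge\frac1\ell\Big(I_c(\rho,\Phi^{\otimes\ell})-S(\omega_\rho,\theta)\Big).
\]
We can make $S(\omega_\rho,\theta)$ arbitrarily small by taking $\delta>0$ small and then $\theta$ close to $(1-\delta)\omega_\rho+\delta I/d^\ell$. Since elementary inputs are dense and $I_c$ is continuous, the lower limit in Definition \ref{def:IG} is at least $C_\ell/\ell$. Let $\ell\to\infty$.
\end{proof}

\begin{rem}[Other purifications]
The proof of Theorem \ref{th:upper} applies to every purification in $\h_{RA}^{\otimes n}$. Hence Theorem \ref{th:main} also holds if the supremum ranges over purifications as well as inputs.

It holds too if purifications are prescribed by any rule that can be computed, to arbitrary precision, on elementary inputs. Indeed, two purifications differ by a unitary on $\h_R^{\otimes n}$, and elementary unitaries are dense. A search therefore yields a computable sequence of elementary unitaries $U_n$ such that $(U_n\otimes I)\ket{\psi_{\rho_n}}$ is within $1/n$ of the prescribed purification of $\rho_n$. Conjugate $\theta_n$ by $U_n\otimes I$ in the proof. By \eqref{norm}, the error $1/n$ changes $G$ by $O(1)$.

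Some convention is necessary. Let $\Phi$ be the identity on a qubit, so that $Q_c(\Phi)=1$. Applying the $4^n$ Pauli operators to the reference gives purifications of $\rho$ whose average is $2^{-n}I\otimes\rho$. By linearity and \eqref{GS}, one of them has complexity at least $n$. With that choice for each $\rho$, \eqref{norm} would give $IG_c\le O(\log n)$ on all inputs.
\end{rem}

\section{Algorithmic Quantum Capacity}\label{sec:aqc}

Let $V:\h_A\to\h_B\otimes\h_E$ be an isometry with $\Phi(\rho)=\Tr_E(V\rho V^\dagger)$, and let $\tilde\Phi(\rho):=\Tr_B(V\rho V^\dagger)$ be the complementary channel. Since $S(\omega_\rho)=S(\tilde\Phi^{\otimes n}(\rho))$, a second algorithmic version of $I_c$ is
\[
\widetilde{IG}_c(\rho,\Phi^{\otimes n}):=G(\Phi^{\otimes n}(\rho))-G(\tilde\Phi^{\otimes n}(\rho))=\Tr(\rho L_n),
\]
where, with $*$ denoting the adjoint map,
\[
L_n:=(\tilde\Phi^{\otimes n})^*(\log\hat\mu^n_E)-(\Phi^{\otimes n})^*(\log\hat\mu^n_B).
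\]
By density, its supremum over semi-computable states is the largest eigenvalue $\lambda_{\max}(L_n)$.

This expression is used interchangeably with $IG_c$ in \cite{OM}, but it does not satisfy Theorem \ref{th:upper}. Take the identity on a qubit, with trivial environment. The basis states have average complexity $G(2^{-n}I)\ge n$, so one of them has $\widetilde{IG}_c\ge n-O(\log n)$, while $IG_c\le I_c=0$. The optimal rates nevertheless agree.

The proof builds a mixture by adding one improving term at a time, a device familiar from convex optimization \cite{FW}. It also uses Fannes' inequality \cite{fannes,wilde} in the form $|S(\tau)-S(\tau')|\le\|\tau-\tau'\|_1\log D+1$, for states in dimension $D$.

\begin{thm}\label{th:linear}
For every channel $\Phi$ between finite dimensional systems and every dilation $V$ with finite dimensional environment,
\[
\lim_{n\to\infty}\frac1n\sup_\rho\widetilde{IG}_c(\rho,\Phi^{\otimes n})
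=\lim_{n\to\infty}\frac1n\lambda_{\max}(L_n)=Q_c(\Phi),
\]
where $\rho$ ranges over all semi-computable states on $\h_A^{\otimes n}$.
\end{thm}

\begin{proof}
The lower bound is proved as in Theorem \ref{th:main}, with $E$ in place of $RB$ and the output of the complementary channel in place of $\omega_\rho$. We show that $\widetilde{IG}_c(\rho,\Phi^{\otimes n})\le C_n+O(\log n)$, uniformly in $\rho$.

\smallskip
\emph{A short description of the channel.}
Round the real and imaginary parts of the entries of $V$ to $O(\log n)$ binary digits, obtaining $W$ with $\|W-V\|\le1/(2n^2)$. The singular values of $W$ are within $1/(2n^2)$ of $1$. Hence $U:=W(W^\dagger W)^{-1/2}$ is an elementary isometry with $\|U-V\|\le n^{-2}$, and $\|U^{\otimes n}-V^{\otimes n}\|\le1/n$.

Let $\Lambda$ and $\Gamma$ be the channels to $\h_B^{\otimes n}$ and $\h_E^{\otimes n}$ defined by $U^{\otimes n}$. Their outputs are within $2/n$ in trace norm of those of $\Phi^{\otimes n}$ and $\tilde\Phi^{\otimes n}$. By Fannes' inequality and \eqref{norm}, this changes $S$ and $G$ by $O(1)$. So there is an integer $m=C_n+O(1)$ with
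\begin{equation}\label{m}
S(\Lambda(\rho))\le m+S(\Gamma(\rho))\qquad\text{for all states }\rho,
\end{equation}
and it suffices to prove that $G(\Lambda(\rho))\le m+G(\Gamma(\rho))+O(\log n)$. As $|m|=O(n)$, the pair $(W,m)$ is encoded by an integer $j\le n^{O(1)}$.

\smallskip
\emph{The greedy construction.}
Let $D=\dim\h_B^{\otimes n}$. Given $(n,j)$, start from $\sigma=0$ and repeat the following at most $D$ times: search for an elementary state $\rho$ such that
\begin{equation}\label{step}
D\,\big[S\big(\sigma+\Lambda(\rho)/D\big)-S(\sigma)\big]>m+G(\Gamma(\rho)),
\end{equation}
and, on finding one, add $\Lambda(\rho)/D$ to $\sigma$. If $j$ does not encode a pair with $W^\dagger W$ invertible, leave $\sigma=0$.

An algorithm can carry out this search so that it succeeds whenever such a $\rho$ exists. Indeed, taking compressions and partial traces of the late terms of the sequence that defines $\hat\mu$ gives, computably in $n$, elementary matrices $\nu_t$ increasing to $\hat\mu_E^n$. Thus $G(\Gamma(\rho))$ is the infimum of the computable numbers $-\Tr(\Gamma(\rho)\log\nu_t)$ over the invertible $\nu_t$. The left side of \eqref{step} is computable, so it is enough to try all $\rho$, all $t$ and all precisions in parallel. The successive values of $\sigma$ are elementary, increasing and of trace at most $1$, so \eqref{univ} applies to them.

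Suppose that, for our pair $(W,m)$, all $D$ searches succeed, and let $\bar\rho$ be the average of the states found. The final $\sigma$ is then $\Lambda(\bar\rho)$. Average \eqref{step} over the $D$ steps. The left side telescopes and the right side is affine in $\rho$, so
\[
S(\Lambda(\bar\rho))>m+G(\Gamma(\bar\rho))\ge m+S(\Gamma(\bar\rho)),
\]
contrary to \eqref{m}. Hence some search never ends. For the value of $\sigma$ at that stage, \eqref{step} fails for every elementary state and, by continuity, for every state.

\smallskip
\emph{The estimate.}
Given any state $\rho$, put $\tau=\Lambda(\rho)$ and $\sigma'=\sigma+\tau/D$. By \eqref{univ}, applied to $\sigma$ and to $I/D$,
\[
\sigma'\le\sigma+I/D\le n^{O(1)}\hat\mu^n_B .
\]
The failure of \eqref{step}, followed by \eqref{code} and \eqref{klein}, now gives
\begin{align*}
m+G(\Gamma(\rho))&\ge D\,[S(\sigma')-S(\sigma)]\\
&=-\Tr(\tau\log\sigma')+D\,S(\sigma,\sigma')\\
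&\ge G(\tau)-O(\log n)-\log e .\qedhere
\end{align*}
\end{proof}

\begin{rem}
The linear expression is used in \cite[Theorem 4.1]{OM} to argue that $Q_c(\Phi)$ is the limit of a computable sequence of rationals when $\Phi$ is semi-computable, that is, when it preserves semi-computability of states. This also follows directly from \eqref{Q}. For an elementary state $\rho$, the state $\Phi(\rho)$ is then the limit of a computable increasing sequence $\nu_t$, with known error $\|\Phi(\rho)-\nu_t\|_1=1-\Tr\nu_t$. Finitely many elementary states span $\B(\h_A)$, so $\Phi$ can be computed to any precision. Hence $Q_c(\Phi)$ is the supremum of the uniformly computable numbers $I_c(\rho,\Phi^{\otimes n})/n$, with $\rho$ elementary, and so is the limit of a computable increasing sequence of rationals. Such approximation from below is well known. It is recalled in the recent preprint \cite{xiao}, whose main theorem is that no algorithm computes the capacity of every given channel to a prescribed accuracy.
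\end{rem}

\section{Conclusion}\label{sec:conclu}

For finite dimensional channels, the equality of the algorithmic and the standard quantum capacity rests on two observations. The difference $I_c-IG_c$ is the relative entropy to the universal matrix that is lost when the reference is discarded, so it is nonnegative. On repetitions of a fixed block, computably purified, it is $o(n)$, because an elementary product state describes the joint output almost optimally. Neither observation requires the channel to be semi-computable.

For the linear expression there is no such comparison on individual inputs. The greedy construction compares the two maxima instead, and identifies the capacity with the growth rate of the largest eigenvalue of $L_n$. It would be interesting to know which other entropic formulas can be treated in this way.

\begin{thebibliography}{99}

\bibitem{devetak} I. Devetak, ``The private classical capacity and quantum capacity of a quantum channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, p. 44, 2005.

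\bibitem{wilde} M. M. Wilde, \emph{Quantum Information Theory}, Cambridge University Press, 2013.

\bibitem{ZL} A. K. Zvonkin and L. A. Levin, ``The complexity of finite objects and the development of the concepts of information and randomness by means of the theory of algorithms,'' \emph{Russian Math. Surveys}, vol. 25, no. 6, p. 83, 1970.

\bibitem{Gacs} P. G\'acs, ``Quantum algorithmic entropy,'' \emph{J. Phys. A}, vol. 34, p. 6859, 2001.

\bibitem{FSA} F. Benatti, S. Khabbazi Oskouei, and A. Shafiei Deh Abad, ``Gacs quantum algorithmic entropy in infinite dimensional Hilbert spaces,'' \emph{J. Math. Phys.}, vol. 55, 082205, 2014.

\bibitem{FSA2} F. Benatti, S. Khabbazi Oskouei, and A. Shafiei Deh Abad, ``Quantum entropy and complexity,'' arXiv:1705.09449, 2017.

\bibitem{OM} S. Khabbazi Oskouei and S. Mancini, ``Algorithmic complexity of quantum capacity,'' arXiv:1608.07730, 2016.

\bibitem{HRSV} D. Hammer, A. Romashchenko, A. Shen, and N. Vereshchagin, ``Inequalities for Shannon entropy and Kolmogorov complexity,'' \emph{J. Comput. System Sci.}, vol. 60, p. 442, 2000.

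\bibitem{bhatia} R. Bhatia, \emph{Matrix Analysis}, Springer, 1997.

\bibitem{lindblad} G. Lindblad, ``Completely positive maps and entropy inequalities,'' \emph{Commun. Math. Phys.}, vol. 40, p. 147, 1975.

\bibitem{FW} M. Frank and P. Wolfe, ``An algorithm for quadratic programming,'' \emph{Naval Res. Logist. Quart.}, vol. 3, p. 95, 1956.

\bibitem{fannes} M. Fannes, ``A continuity property of the entropy density for spin lattice systems,'' \emph{Commun. Math. Phys.}, vol. 31, p. 291, 1973.

\bibitem{xiao} M. Xiao, ``The uncomputability of quantum capacity,'' arXiv:2612.19998, 2026.

\end{thebibliography}

\end{document}
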